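\documentclass[a4paper,twoside]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Uad}{\mathrm{U}_{ad}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Sharp smoothness with respect to time delays\\ in a class of reaction-diffusion equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimization of finitely many time delays and weights in a semilinear parabolic Neumann problem is studied on bounded Lipschitz domains of dimension at most three. The delays stay below the final time, but they may vanish or coincide. For merely continuous histories, the state, as an element of $L^2$, and the tracking functional are of class $C^1$ in the delays and weights. If the reaction term is smooth, the data are smooth in time, and the initial state belongs to $H^1$, then the state is of class $C^2$ and the functional is of class $C^3$. H\"older exponents of these derivatives are obtained from the spatial regularity of the initial state. An initial state in $H^2$ that violates the boundary condition leads to the classes $C^{2,1/4}$ and $C^{3,1/2}$. The first exponent is always optimal. The second is optimal at a vanishing delay with nonzero weight, provided that the reaction term is affine or the tracking error is small. Even for constant data, the functional need not be of class $C^4$. Second-order optimality conditions without gap are derived.
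\end{abstract}

\section{Introduction}\label{S1}

This paper is concerned with the reaction-diffusion equation
\begin{equation}\label{E1.1}
\partial_t y-\Delta y+R(x,t,y)=\sum_{i=1}^m\kappa_i\,y(x,t-s_i)\quad\text{in }Q=\Omega\times(0,T),
\end{equation}
with homogeneous Neumann condition and a history $y_0$ prescribed for $t\le0$. The delays $s_i\in[0,b]$, where $b<T$, and the weights $\kappa_i$ form a vector $u=(s,\kappa)$. It has to be selected so as to minimize a functional $J$ that measures the $L^2(Q)$-distance of the state $y_u=G(u)$ from a target $y_Q$. We ask how smooth $G$ and $J$ are.

The problem was posed by Casas, Mateos, and Tr\"oltzsch \cite{CMT} in connection with feedback controllers of Pyragas type. They proved that $G$ and $J$ have first-order partial derivatives and deduced necessary optimality conditions \cite[Theorems 2.2, 2.3, and 2.5]{CMT}. Their domain is $W^{2,q}$-regular and their history has a time derivative in $L^q$. The obstacle to higher derivatives is that each differentiation with respect to a delay puts a time derivative on the state, while $\partial_ty_u$ is in general discontinuous at $t=0$. In a parabolic equation, it can even be unbounded there for infinitely smooth data.

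Differentiability with respect to a delay goes back to Hale and Ladeira \cite{HL1,HL2}, whose results are local in time. For ordinary differential equations, Nishiguchi \cite{Ni} obtained $C^1$-dependence for Sobolev histories, and Hartung \cite{Ha} studied second derivatives for state-dependent delays. Closest to our subject is the work of Kunisch and Tr\"oltzsch \cite{KT}. For ordinary differential equations, they showed that the state, as an element of $L^2$, and the tracking functional are of class $C^2$ in the delay, without a compatibility condition at $t=0$. For linear parabolic equations, Shikhman \cite{Sh} proved that, in the norm of $C([0,T];L^2(\Omega))$, Lipschitz dependence on the delay does not hold uniformly on balls of continuous $L^2(\Omega)$-valued histories. We are not aware of results beyond the first order for the parabolic problem of \cite{CMT}.

Our main result is that $J$ has three continuous derivatives, and that the exact smoothness is governed by the \emph{spatial} regularity of the initial state $a=y_0(\cdot,0)$. Let $A=I-\Delta$ with Neumann condition, let $\lambda_n\geq1$ be its eigenvalues, and let $a_n$ be the coefficients of $a\in H^1(\Omega)$ in an orthonormal basis of eigenfunctions. For $0\le\alpha\le1$, we consider the condition
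\begin{equation}\tag{B$_\alpha$}
\omega(r):=\sum_n\lambda_na_n^2\,(1-e^{-\lambda_nr})\le Cr^\alpha\qquad\forall r>0 .
\end{equation}
It holds for $a\in D(A^{(1+\alpha)/2})$, and it is void for $\alpha=0$. Suppose that $R$ is smooth and the data are smooth in time, in the sense of (H1)--(H3) below. Then $G$ is of class $C^2$ with values in $L^2(Q)$, $J$ is of class $C^3$, and
\begin{align*}
\text{(B$_\alpha$)}\ &\Longleftrightarrow\ G\in C^{2,\alpha/2} &&(0<\alpha\le1),\\
\text{(B$_\alpha$)}\ &\Longrightarrow\ J\in C^{3,\alpha} &&(0<\alpha<1).
\end{align*}
These statements refer to all $s\in[0,b]^m$ and bounded weights. The second implication can be reversed if $R$ is affine in $y$.

If $a\in H^2(\Omega)$ and $\partial_na\neq0$, then $\omega(r)$ is of the exact order $\sqrt r$. Hence $G$ has exactly $9/4$ derivatives and $J$ has at least $7/2$. The order $7/2$ is exact at a vanishing delay with nonzero weight, if $R$ is affine or the tracking error is small. These orders are caused by a boundary layer and have no counterpart for ordinary differential equations. Vanishing delays do occur: the optimum computed in \cite[Example 4.2]{CMT} has $s_1=0$.

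In addition, we prove the first-order optimality conditions of \cite{CMT} without the $W^{2,q}$-regularity of $\Omega$ and without any differentiability of $y_0$. Here, as everywhere in this paper, $G$ is differentiated in $L^2(Q)$, whereas \cite{CMT} uses a stronger state space.

The third derivative of $J$ is not accessible by the chain rule, because $G$ is not of class $C^3$ in general. Instead, we build a cubic Taylor polynomial of $J$ from first-order sensitivities of the state and the adjoint state. Formally, this is the $2n+1$ rule of perturbation theory \cite{Wi}; in second order, such an adjoint calculus was used in \cite{KT}. The main work lies in the remainder. We reduce it to time correlations of pairs of functions, in which the fractional regularities of the two factors add up.

Section \ref{S2} contains the setting and the first-order theory. In Section \ref{S3}, we characterize the smoothness of $G$ and derive second-order optimality conditions. The results on the third derivative of $J$ are proved in Section \ref{S4}. In Section \ref{S5}, we apply them to smooth data and show that a fourth derivative need not exist.

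\section{First-order analysis of the optimization problem}\label{S2}

Let $\Omega\subset\R^d$, $d\le3$, be a bounded domain with Lipschitz boundary $\Gamma$, let $0<b<T$, and put $Q^-=\Omega\times(-b,0)$. The state $y_u$ solves \eqref{E1.1} together with $\partial_ny=0$ on $\Gamma\times(0,T)$ and $y=y_0$ in $\bar Q^-$. For $\nu\ge0$ and a nonempty product $\Uad\subset[0,b]^m\times\R^m$ of closed intervals, the optimization problem is
\[
\text{(P)}\qquad\min_{u\in\Uad}J(u)=\frac12\int_Q(y_u-y_Q)^2\,dxdt+\frac\nu2|\kappa|^2 .
\]
We fix an arbitrary $k>0$ and study $G$ and $J$ on $U=[0,b]^m\times[-k,k]^m$. Derivatives and neighborhoods are understood relative to $U$.

We distinguish three levels of assumptions. The first one is always in force; its part concerning $R$ is assumption (A3) of \cite{CMT}.
\begin{itemize}
\item[(H1)] $y_0\in C(\bar Q^-)$ and $y_Q\in L^2(Q)$. The function $R$ is measurable in $(x,t)$ and of class $C^1$ in $y$, with $R(\cdot,\cdot,0)\in L^q(Q)$ for some $q>1+d/2$. The derivative $\partial_yR$ is bounded below by a constant $C_R$, and it is bounded on $Q\times[-M,M]$ for every $M$.
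\item[(H2)] $y_0\in H^2(-b,0;L^2(\Omega))$ and $a=y_0(\cdot,0)\in H^1(\Omega)$. The function $R$ is of class $C^3$ in $(t,y)$. Together with these derivatives, it is bounded on $Q\times[-M,M]$ for every $M$.
\item[(H3)] $y_0\in C^3([-b,0];L^2(\Omega))$, $y_Q\in H^2(0,T;L^2(\Omega))$, and $R$ satisfies (H2) with $C^4$ in place of $C^3$.
\end{itemize}

We write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and the norm of $H=L^2(\Omega)$, and $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for those of $L^2(Q)$. Moreover, $V=H^1(\Omega)$ and
\[
W=H^1(0,T;H)\cap L^2(0,T;D(A))\hookrightarrow C([0,T];V)\hookrightarrow L^6(Q).
\]
A dot denotes the time derivative, $\tau_\sigma f=f(\cdot-\sigma)$, and $\one f$ is the function that equals $f$ on $(0,T)$ and vanishes elsewhere. With
\[
M_u=\sum_{i=1}^m\kappa_i\tau_{s_i},\qquad M_u^*=\sum_{i=1}^m\kappa_i\tau_{-s_i},\qquad F(y)=R(\cdot,\cdot,y)-y,
\]
the state equation reads $\dot y+Ay+F(y)=M_uy$. All constants, including those in the symbol $O$, are independent of the controls in $U$.

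\begin{theorem}\label{T2.1}
For every $u\in U$, the state equation has a unique bounded weak solution $y_u\in C([-b,T];H)$, and $\sup_{u\in U}\|y_u\|_{L^\infty(Q)}<\infty$.
\end{theorem}

\begin{proof}
This is known from \cite[Theorem 2.2]{CMTm} and the first step of the proof of \cite[Theorem 2.1]{CMT}. We recall why the dependence of $R$ on $(x,t)$ does no harm. The solution of $\partial_tw-\Delta w=-R(\cdot,\cdot,0)$ with zero initial and Neumann data is bounded, since $q>1+d/2$. Truncate the last argument of $R$ at a level $M\ge\|w\|_{L^\infty(Q)}$. The truncated equation is globally Lipschitz and has a unique solution $y$. The function $y-w$ solves a linear heat equation with a bounded potential not smaller than $\min\{C_R,0\}$ and with right-hand side $M_uy+R(\cdot,\cdot,0)-R(\cdot,\cdot,w)$. The maximum principle and Gronwall's inequality bound $y$ independently of $M$ and $u$. Hence the truncation is inactive for large $M$.
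\end{proof}

On $L^2(\R;H)$, we introduce the mutually adjoint operators
\[
(Kf)(t)=\int_{-\infty}^te^{-(t-r)A}f(r)\,dr,\qquad (K^*f)(t)=\int_t^\infty e^{-(r-t)A}f(r)\,dr .
\]
They commute with translations. The Fourier transform in time shows that $K$, $\partial_tK$, and $AK$ have norm at most one, and the same is true for $K^*$.

\begin{lemma}\label{L2.2}
Let $c\in L^\infty(Q)$, $u\in U$, and $f\in L^2(Q)$. The problems
\begin{align}
Lz&:=\dot z+Az+cz-M_uz=f\ \text{ in }(0,T),&& z=0\ \text{ for }t\le0,\label{E2.1}\\
L^*\chi&:=-\dot\chi+A\chi+c\chi-M_u^*\chi=f\ \text{ in }(0,T),&&\chi=0\ \text{ for }t\ge T,\label{E2.2}
\end{align}
have unique solutions in $W$, and the two solution operators are adjoint in $L^2(Q)$. We have $\|z\|_W+\|\chi\|_W\le C\|f\|$ and $\|\chi\|_{L^\infty(Q)}\le C\|f\|_{L^\infty(0,T;H)}$, where $C$ depends on $c$ only through a bound for $\|c\|_{L^\infty(Q)}$.
\end{lemma}

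\begin{proof}
On $(0,T)$, the problems are equivalent to
\begin{equation}\label{E2.3}
z=K\one(f+M_uz-cz),\qquad\chi=K^*\one(f+M_u^*\chi-c\chi).
\end{equation}
In the norm $\|e^{-\lambda t}\cdot\|$, $\lambda>0$, the operator $K$ is bounded by $1/(1+\lambda)$, and $M_u-c$ is bounded by $mk+\|c\|_{L^\infty(Q)}$. For large $\lambda$, the contraction principle gives $z$ with $\|z\|\le C\|f\|$. The bounds for $\partial_tK$ and $AK$ then give the estimate in $W$. Reversing time, we obtain $\chi$. The duality follows from integration by parts. Since $\chi\in C([0,T];H)$, the last estimate is a consequence of \eqref{E2.3} and of the bound $\|e^{-tA}\|_{H\to L^\infty(\Omega)}\le Ct^{-d/4}$, valid on Lipschitz domains \cite[Theorem 2.4.4]{Da}.
\end{proof}

Unless stated otherwise, $L$ and $L^*$ are formed with $c=c_u:=\partial_yF(y_u)$. The adjoint state $\varphi=\varphi_u$ is the solution of $L^*\varphi=y_u-y_Q$.

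The delays will enter through the correlation functions
\[
\Phi_{\chi,f}(\sigma)=\la\chi,\tau_\sigma f\ra,\qquad0\le\sigma\le b .
\]
Let $\chi\in H^1(0,T;H)$ with $\chi(T)=0$, and let $f\in L^2(-b,T;H)$ have a continuous restriction to $[-b,0]$. Extend $\chi$ by zero for $t>T$. Differentiating $\Phi_{\chi,f}(\sigma)=\int_{-\sigma}^T(\chi(t+\sigma),f(t))\,dt$, we find that $\Phi_{\chi,f}\in C^1[0,b]$ and
\begin{equation}\label{E2.4}
\Phi_{\chi,f}'(\sigma)=(\chi(0),f(-\sigma))+\la\dot\chi,\tau_\sigma f\ra .
\end{equation}
If, in addition, $f\in H^1(-b,T;H)$ and its restriction to $[-b,0]$ is of class $C^1$, then $\Phi_{\chi,f}'=-\Phi_{\chi,\dot f}$. Therefore $\Phi_{\chi,f}\in C^2[0,b]$ and
\begin{equation}\label{E2.5}
\Phi_{\chi,f}''(\sigma)=-(\chi(0),\dot f(-\sigma))-\la\dot\chi,\tau_\sigma\dot f\ra .
\end{equation}

From now on, $u=(s,\kappa)$ and $v=u+h$, with $h=(\delta,\eta)$, are points of $U$. For $\Phi\in C^n[0,b]$, Taylor's formula yields
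\begin{multline}\label{E2.6}
\sum_{i}\big[(\kappa_i+\eta_i)\Phi(s_i+\delta_i)-\kappa_i\Phi(s_i)\big]=\sum_{j=1}^nD_j+O\big(|h|^{n+1}\|\Phi\|_{C^n}\big)\\
+\sum_i\kappa_i\int_{s_i}^{s_i+\delta_i}\frac{(s_i+\delta_i-\sigma)^{n-1}}{(n-1)!}\big(\Phi^{(n)}(\sigma)-\Phi^{(n)}(s_i)\big)\,d\sigma,
\end{multline}
where
\[
D_j=\sum_i\Big[\kappa_i\frac{\delta_i^j}{j!}\Phi^{(j)}(s_i)+\eta_i\frac{\delta_i^{j-1}}{(j-1)!}\Phi^{(j-1)}(s_i)\Big].
\]
If $\Phi\in C^{n,\theta}[0,b]$, the total remainder is $O(|h|^{n+\theta}\|\Phi\|_{C^{n,\theta}})$. For $\Phi=\Phi_{\chi,f}$, we write $D_j(\chi,f)$ for $D_j$. The left-hand side of \eqref{E2.6} is then
\[
D(\chi,f):=\la\chi,(M_v-M_u)f\ra .
\]

We abbreviate $y=y_u$, $Z=y_v-y_u$, and $\Rem=F(y_v)-F(y)-cZ$. Subtraction of the state equations gives
\begin{equation}\label{E2.7}
LZ=(M_v-M_u)y+(M_v-M_u)Z-\Rem .
\end{equation}
Consequently, every solution $\chi$ of a problem \eqref{E2.2} satisfies
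\begin{equation}\label{E2.8}
\la L^*\chi,Z\ra=D(\chi,y)+D(\chi,Z)-\la\chi,\Rem\ra .
\end{equation}

Our first result needs no time derivative of the history.

\begin{theorem}\label{T2.3}
Under assumption {\rm(H1)}, the mappings $G:U\to L^2(Q)$ and $J:U\to\R$ are of class $C^1$. If $L^*\chi=f$, then $\la f,G'(u)h\ra=D_1(\chi,y_u)$. In particular,
\begin{align*}
\frac{\partial J}{\partial s_i}(u)&=\kappa_i\big[(\varphi_u(0),y_0(-s_i))+\la\dot\varphi_u,\tau_{s_i}y_u\ra\big],\\
\frac{\partial J}{\partial\kappa_i}(u)&=\nu\kappa_i+\la\varphi_u,\tau_{s_i}y_u\ra .
\end{align*}
Every local solution $\bar u$ of {\rm(P)} satisfies
\begin{equation}\label{E2.9}
J'(\bar u)(u-\bar u)\ge0\qquad\forall u\in\Uad .
\end{equation}
\end{theorem}

\begin{proof}
Put $\tilde c=\int_0^1\partial_yF(y+\theta Z)\,d\theta$. The function $Z$ solves \eqref{E2.1} with the control $v$, the bounded potential $\tilde c$, and the right-hand side $(M_v-M_u)y$. If $\tilde\chi$ solves the corresponding problem \eqref{E2.2}, then $\la f,Z\ra=D(\tilde\chi,y)$. By \eqref{E2.4}, this is $O(|h|\,\|f\|)$. Hence $\|Z\|\le C|h|$.

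Now let $\|f\|\le1$ and $L^*\chi=f$. We estimate the terms of \eqref{E2.8} for $h\to0$, uniformly in $f$. By \eqref{E2.4} and $y\in C([-b,T];H)$, the functions $\Phi_{\chi,y}'$ are equicontinuous, so $D(\chi,y)=D_1(\chi,y)+o(|h|)$. Since $Z$ vanishes for $t\le0$, \eqref{E2.4} also gives $D(\chi,Z)=O(|h|\,\|Z\|)=O(|h|^2)$. The difference $\tilde c-c$ is bounded and tends to zero in measure. Therefore
\[
|\la\chi,\Rem\ra|\le\|\chi\|_{L^6(Q)}\|\tilde c-c\|_{L^3(Q)}\|Z\|=o(|h|).
\]
Thus $G$ is Fr\'echet differentiable with the stated derivative.

Let $\chi_u$ and $\chi_v$ be the adjoint solutions for the same $f$ at $u$ and at $v$. Lemma \ref{L2.2} implies
\[
\|\chi_v-\chi_u\|_W\le C\big(\|c_v-c_u\|_{L^3(Q)}+|h|\big)\|\chi_u\|_W\to0
\]
uniformly for $\|f\|\le1$. Together with $\|Z\|\to0$, \eqref{E2.4}, and the equicontinuity above, this proves the continuity of $G'$. The assertions on $J$ follow from the chain rule and the convexity of $\Uad$.
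\end{proof}

\section{Second-order analysis}\label{S3}

We measure regularity in time by Nikolskii spaces. Put $E_r=\tau_r-I$. For an integer $n\ge0$ and $0<\vartheta<1$, let $N^n(\R)=H^n(\R;H)$ and
\[
N^{n+\vartheta}(\R)=\Big\{f\in H^n(\R;H):\ \sup_{r>0}r^{-\vartheta}\|E_r\partial_t^nf\|_{L^2(\R;H)}<\infty\Big\}.
\]
For an interval $I$, $N^\theta(I)$ is the space of restrictions, with the quotient norm. For noninteger $\theta$, these are the $H$-valued Besov spaces $B^\theta_{2,\infty}$. We use three standard properties; see \cite{Am} for the vector-valued theory.
\begin{itemize}
\item[(N1)] $K$ and $K^*$ are bounded from $N^\theta(\R)$ to $N^{\theta+1}(\R)$. This is immediate from their properties in $L^2(\R;H)$.
\item[(N2)] For $0\le\theta<1/2$, extension by zero is bounded from $N^\theta(I)$ to $N^\theta(\R)$. This follows by real interpolation from the same statement for Sobolev spaces \cite[Chapter 1, Theorem 11.4]{LM}.
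\item[(N3)] For $1<\theta<2$, the expression $\|f\|_{L^2}+\sup_{r>0}r^{-\theta}\|E_r^2f\|_{L^2}$ is an equivalent norm of $N^\theta(\R)$. For bounded $I$, reflection and cutoff provide an extension operator that is bounded both in $N^\theta$ and in $L^\infty(\Omega\times I)$.
\end{itemize}
Iterating the identity $2E_r=E_{2r}-E_r^2$, one obtains Marchaud's inequality: if $g$ belongs to a space with a translation invariant norm $\|\cdot\|_X$ and $0<\theta<1$, then
\begin{equation}\label{E3.1}
\sup_{r>0}r^{-\theta}\|E_rg\|_X\le C_\theta\sup_{r>0}r^{-\theta}\|E_r^2g\|_X .
\end{equation}

\begin{lemma}\label{L3.1}
The following inclusions hold, with the corresponding estimates.
\begin{itemize}
\item[(i)] If $f\in N^\theta(\R)$ and $g\in N^\vartheta(\R)$, where $\theta,\vartheta\ge0$ and $0<\theta+\vartheta<1$, then $\sigma\mapsto\int_\R(f,\tau_\sigma g)\,dt$ belongs to $C^{0,\theta+\vartheta}(\R)$.
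\item[(ii)] If $f\in H^1(0,T;H)$, then $\one f\in N^{1/2}(\R)$. If also $f\in L^\infty(Q)$ and $\chi\in W$, then $\one(f\chi)\in N^{1/2}(\R)$.
\item[(iii)] Let $1\le\theta<2$ and $X=N^\theta(0,T)\cap L^\infty(Q)$. Let $\Psi(x,t,y)$ be of class $C^2$ in $(t,y)$ and, together with these derivatives, bounded for bounded $y$. For $y,\chi\in X$, we have $\|\Psi(\cdot,\cdot,y)\chi\|_{N^\theta(0,T)}\le C\|\chi\|_X$, where $C$ depends on a bound for $\|y\|_X$.
\item[(iv)] If $f\in N^\theta(0,T)$ and $0<\varepsilon<T$, then $K\one f\in N^{\theta+1}(\varepsilon,T)$ and $K^*\one f\in N^{\theta+1}(0,T-\varepsilon)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The function is bounded. Its symmetric second difference with step $r$ equals $-\int_\R(E_rf,\tau_\sigma E_rg)\,dt=O(r^{\theta+\vartheta})$. Now apply \eqref{E3.1} in $L^\infty(\R)$.

(ii) Both $f$ and $f\chi$ lie in $L^\infty(0,T;H)$. Hence the intervals $(0,r)$ and $(T,T+r)$ contribute $O(r^{1/2})$ to the norm of the difference. On $\Omega\times(r,T)$, we have $\|E_rf\|_{L^2}\le r\|\dot f\|$ and $\|E_rf\|_{L^4}^2\le2r\|f\|_{L^\infty}\|\dot f\|$. Therefore
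\[
\|E_r(f\chi)\|_{L^2}\le r\|f\|_{L^\infty}\|\dot\chi\|+\|E_rf\|_{L^4}\|\chi\|_{L^4(Q)}=O(r^{1/2}).
\]

(iii) For $\theta=1$, this is the chain rule. For $\theta>1$, extend $y$ and $\chi$ by (N3), and extend $\Psi$ by reflection in $t$. For $g\in\{y,\chi\}$, the inequality $\|E_r^2g\|_{L^4}^2\le4\|g\|_{L^\infty}\|E_r^2g\|_{L^2}$ and \eqref{E3.1} give $\|E_rg\|_{L^4(\Omega\times\R)}\le Cr^{\theta/2}\|g\|_X$. Up to translations of the factors, we have pointwise
\[
|E_r^2(\Psi\chi)|\le C\big[|E_r^2\chi|+(r+|E_ry|)\,|E_r\chi|+(r^2+|E_ry|^2+|E_r^2y|)\,|\chi|\big].
\]
For $r\le1$, the $L^2$-norm of the right-hand side is at most $Cr^\theta\|\chi\|_X$. We conclude by (N3).

(iv) Let $\tilde f\in N^\theta(\R)$ extend $f$. On $(0,T)$, we have $K\one f=K\tilde f-e^{-tA}(K\tilde f)(0)$. The first term is covered by (N1), and the second is smooth for $t\ge\varepsilon$. The proof for $K^*$ is symmetric.
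\end{proof}

Differentiability will be deduced from a classical converse of Taylor's theorem, cf.\ \cite{Ca}. We include its short proof.

\begin{lemma}\label{L3.2}
Let $X$ be a Banach space, $f:U\to X$, and let $\varpi$ be nondecreasing with $\varpi(0+)=0$. Assume that for every $u\in U$ there is a polynomial $P_u$ of degree at most $n$ such that
\[
\|f(v)-P_u(v)\|_X\le|v-u|^n\varpi(|v-u|)\qquad\forall v\in U .
\]
Then $f\in C^n(U;X)$, $P_u$ is its Taylor polynomial at $u$, and $\|f^{(n)}(v)-f^{(n)}(u)\|\le C\varpi(2|v-u|)$.
\end{lemma}

\begin{proof}
Let $r=|v-u|$. The set $U\cap B_r(v)$ contains a cube of edge length $r/C$, on which $\|P_u-P_v\|_X\le2(2r)^n\varpi(2r)$. By scaling and the equivalence of norms for polynomials,
\[
\|P_u^{(j)}(v)-P_v^{(j)}(v)\|\le Cr^{n-j}\varpi(2r),\qquad0\le j\le n .
\]
Put $f_j(u)=P_u^{(j)}(u)$, so that $f_0=f$. For $j<n$, the inequality shows $f_j'=f_{j+1}$. For $j=n$, it is the claimed estimate.
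\end{proof}

The singular part of $\dot y_u$ does not depend on $u$. It is the function
\[
p(t)=-Ae^{-tA}a\quad(t>0),\qquad p(t)=0\quad(t<0).
\]
If $g$ vanishes for $t<0$ and has the coefficients $w_ne^{-\lambda_nt}$ for $t>0$, then direct integration gives $\|E_rg\|_{L^2(\R;H)}^2=\sum_n\lambda_n^{-1}w_n^2(1-e^{-\lambda_nr})$. Hence, for $a\in V$ and $w\in H$,
\begin{equation}\label{E3.2}
\|E_rp\|^2_{L^2(\R;H)}=\omega(r),\qquad\|e^{-tA}w\|_{N^{1/2}(0,T)}\le C|w| .
\end{equation}
Thus (B$_\alpha$) means that $p\in N^{\alpha/2}(\R)$. Notice also that $\omega$ is bounded and nondecreasing, that $\omega(0+)=0$, and that $|\omega(\sigma)-\omega(\sigma')|\le\omega(|\sigma-\sigma'|)$.

In the next two lemmas, we assume (H1), (H2), and (B$_{2\gamma}$) for some $0\le\gamma<1/2$. The choice $\gamma=0$ is always possible.

\begin{lemma}\label{L3.3}
The state has an extension $y\in N^{1+\gamma}(\R)$ with $\dot y=p+\xi$ and $\xi\in N^{1/2}(\R)$. Moreover, $y-e^{-tA}a\in N^{3/2}(0,T)$, and $y\in N^{2+\gamma}(\varepsilon,T)$ for $0<\varepsilon<T$. All these norms are bounded uniformly in $u$.
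\end{lemma}

\begin{proof}
Extend $y_0$ to a function in $H^2(-\infty,0;H)$ with bounded support. The function $f=M_uy-F(y)$ is bounded, and $y=e^{-tA}a+K\one f$ on $[0,T]$. We use this formula to define $y$ for all $t\geq0$. Since $a\in V$ and $y$ is continuous at $t=0$, we get $y\in H^1(\R;H)$, and hence $f\in H^1(0,T;H)$. Lemma \ref{L3.1}(ii) and (N1) give $K\one f\in N^{3/2}(\R)$. The function $\xi$ is the sum of $\partial_tK\one f$ and of $\dot y_0$, extended by zero for $t>0$. Both belong to $N^{1/2}(\R)$. Therefore $y\in N^{1+\gamma}(\R)$. Now Lemma \ref{L3.1}(iii), with $\chi=1$, shows $f\in N^{1+\gamma}(0,T)$. The last inclusion follows from Lemma \ref{L3.1}(iv).
\end{proof}

In particular, $c$ and $R_{yy}:=\partial_y^2R(\cdot,\cdot,y_u)$ belong to $H^1(0,T;H)\cap L^\infty(Q)$. By Theorem \ref{T2.3} and $\Phi'_{\chi,y}=-\Phi_{\chi,\dot y}$, the derivative $z=G'(u)h$ is the solution of
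\begin{equation}\label{E3.3}
Lz=\sum_i\big(\eta_i\tau_{s_i}y-\kappa_i\delta_i\tau_{s_i}\dot y\big),
\end{equation}
as in \cite[Theorem 2.2]{CMT}. We put $\hat z=Z-z$.

\begin{lemma}\label{L3.4}
We have
\[
\|Z\|_W+\|z\|_W+\|z\|_{N^{1+\gamma}(0,T)}\le C|h|,\qquad\|\hat z\|_{N^\gamma(0,T)}\le C|h|^2 .
\]
Moreover, for all $\chi\in W$ with $\chi(T)=0$,
\begin{equation}\label{E3.4}
D(\chi,Z)-\la\chi,\Rem\ra=D_1(\chi,z)-\tfrac12\la\chi R_{yy},z^2\ra+O\big(|h|^3\|\chi\|_W\big).
\end{equation}
\end{lemma}

\begin{proof}
Since $\|(M_v-M_u)y\|\le C|h|$, the equation for $Z$ from the proof of Theorem \ref{T2.3} gives $\|Z\|_W\le C|h|$. The right-hand side of \eqref{E3.3} is $O(|h|)$ in $N^\gamma(0,T)$. The bounds for $z$ thus follow from Lemma \ref{L2.2} and from \eqref{E2.3}, combined with (N2), Lemma \ref{L3.1}(ii), and (N1).

To estimate $\hat z$, we introduce
\[
Y=\sum_i\kappa_i\int_{s_i}^{s_i+\delta_i}(\tau_{s_i}y-\tau_\sigma y)\,d\sigma=\sum_i\kappa_i\int_{s_i}^{s_i+\delta_i}(s_i+\delta_i-\sigma)\,\tau_\sigma\dot y\,d\sigma .
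\]
The first form shows that $Y\in H^1(\R;H)$ and, since $y_0$ is Lipschitz in time with values in $H$, that $|Y(0)|\le C|h|^2$. The second form shows that $\|Y\|_{N^\gamma(\R)}\le C|h|^2$. By \eqref{E2.7} and \eqref{E3.3},
\[
L\hat z=\dot Y+f,\qquad f=\sum_i\eta_i(\tau_{s_i+\delta_i}-\tau_{s_i})y+(M_v-M_u)Z-\Rem .
\]
Here $\|f\|\le C|h|^2$, because $|\Rem|\le CZ^2$ pointwise. On $(0,T)$, integration by parts gives
\[
w:=K\one(\dot Y+f)=\partial_tK\one Y-e^{-tA}Y(0)+K\one f .
\]
By (N1), (N2), and \eqref{E3.2}, we have $\|w\|_{N^\gamma(0,T)}\le C|h|^2$. Finally, $L(\hat z-w)=(M_u-c)w$, so that $\|\hat z-w\|_W\le C|h|^2$. This proves the estimate for $\hat z$.

For \eqref{E3.4}, let $\|\chi\|_W\le1$. From \eqref{E2.4}, we get $D(\chi,\hat z)=O(|h|\,\|\hat z\|)=O(|h|^3)$. From \eqref{E2.5}, we get $\|\Phi_{\chi,z}\|_{C^2}\le C|h|$, and hence $D(\chi,z)=D_1(\chi,z)+O(|h|^3)$. Pointwise, $|\Rem-\frac12R_{yy}z^2|\le C(|Z|^3+|\hat z|\,|Z+z|)$. The integral of this expression against $|\chi|$ is at most
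\[
C\big(\|\chi\|\,\|Z\|_{L^6(Q)}^3+\|\chi\|_{L^4(Q)}\|\hat z\|\,\|Z+z\|_{L^4(Q)}\big)=O(|h|^3).\qedhere
\]
\end{proof}

We can now determine the smoothness of the control-to-state mapping.

\begin{theorem}\label{T3.5}
Under assumptions {\rm(H1)} and {\rm(H2)}, we have $G\in C^2(U;L^2(Q))$. For $0<\alpha\le1$, the following statements are equivalent:
\begin{itemize}
\item[(a)] the initial state satisfies {\rm(B$_\alpha$)};
\item[(b)] $G\in C^{2,\alpha/2}(U;L^2(Q))$;
\item[(c)] $G$ is of class $C^{2,\alpha/2}$ in a neighborhood of some point of $U$.
\end{itemize}
\end{theorem}

\begin{proof}
Define
\[
G_0(u)=-\sum_i\kappa_i\int_0^{s_i}\tau_\sigma Kp\,d\sigma\in L^2(Q).
\]
We first show that $G-G_0\in C^{2,1/2}(U;L^2(Q))$. Let $\|f\|\le1$ and $L^*\chi=f$. For $\sigma\geq0$, the function $\tau_\sigma p$ vanishes for $t<0$. Hence \eqref{E2.3} and $(\partial_tK^*)^*=-\partial_tK$ yield
\[
-\la\dot\chi,\tau_\sigma p\ra=\la f+M_u^*\chi-c\chi,\tau_\sigma\partial_tKp\ra .
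\]
Put $\Phi_0(\sigma)=-\int_0^\sigma\la f,\tau_rKp\ra\,dr$, so that $\la f,G_0(u)\ra=\sum_i\kappa_i\Phi_0(s_i)$. From \eqref{E2.5} and $\dot y=p+\xi$, we obtain
\[
(\Phi_{\chi,y}-\Phi_0)''(\sigma)=-(\chi(0),\dot y_0(-\sigma))-\la\dot\chi,\tau_\sigma\xi\ra+\la M_u^*\chi-c\chi,\tau_\sigma\partial_tKp\ra .
\]
All three terms are bounded in $C^{0,1/2}[0,b]$: the first by (H2), the other two by Lemma \ref{L3.1}(i) and (ii). We apply \eqref{E2.6} with $n=2$ to $\Phi_{\chi,y}-\Phi_0$ and use \eqref{E2.8} and \eqref{E3.4}. It follows that $\la f,(G-G_0)(v)\ra$ is a quadratic polynomial in $h$, up to an error $O(|h|^{5/2})$ that is uniform in $f$. The coefficients are bounded linear functionals of $f$, and so they define a polynomial with values in $L^2(Q)$. Lemma \ref{L3.2} proves the claim.

It remains to prove the theorem with $G_0$ in place of $G$. Since $Kp\in H^1(\R;H)$, the mapping $G_0$ is of class $C^2$. Its only nonzero second derivatives are $\partial_{\kappa_i}\partial_{s_i}G_0=-\tau_{s_i}Kp$, which is Lipschitz, and $\partial_{s_i}^2G_0=\kappa_i\tau_{s_i}\partial_tKp$. By \eqref{E3.2}, $\|E_r\partial_tKp\|^2_{L^2(\R;H)}\le\omega(r)$. Thus (a) implies (b), and (b) trivially implies (c).

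Conversely, $Kp$ vanishes for $t<0$ and equals $-tAe^{-tA}a$ for $t>0$. For $0\le\sigma<\sigma+r\le b$, integration over $(\sigma,\sigma+r)$ gives
\[
\|(\tau_{\sigma+r}-\tau_\sigma)\partial_tKp\|^2\ge\sum_n\lambda_na_n^2\int_0^{\lambda_nr}(1-t)^2e^{-2t}\,dt\ge C^{-1}\omega(r).
\]
Every neighborhood in $U$ contains a segment in the direction of $s_1$ on which $\kappa_1\neq0$. Therefore (c) implies $\omega(r)\le Cr^\alpha$ for small $r$. Since $\omega$ is bounded, this is (a).
\end{proof}

As a consequence, we obtain second-order conditions without gap. The critical cone $C_{\bar u}$ consists of all $h$ in the tangent cone of $\Uad$ at $\bar u$ with $J'(\bar u)h=0$.

\begin{theorem}\label{T3.6}
Under assumptions {\rm(H1)} and {\rm(H2)}, the functional $J$ is of class $C^2$. With $z$ from \eqref{E3.3},
\[
J''(u)h^2=\la1-\varphi_uR_{yy},z^2\ra+\nu|\eta|^2+2D_1(\varphi_u,z)+2D_2(\varphi_u,y_u).
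\]
Every local solution $\bar u$ of {\rm(P)} satisfies $J''(\bar u)h^2\ge0$ for all $h\in C_{\bar u}$. If $\bar u\in\Uad$ satisfies \eqref{E2.9}, then $J''(\bar u)h^2>0$ holds for all $h\in C_{\bar u}\setminus\{0\}$ if and only if there is an $\varepsilon>0$ with
\[
J(u)\ge J(\bar u)+\varepsilon|u-\bar u|^2\qquad\forall u\in\Uad\cap B_\varepsilon(\bar u).
\]
\end{theorem}

\begin{proof}
The regularity follows from Theorem \ref{T3.5}. For the formula, we start from
\begin{equation}\label{E3.5}
J(v)-J(u)=\la L^*\varphi,Z\ra+\tfrac12\|Z\|^2+\tfrac\nu2\big(|\kappa+\eta|^2-|\kappa|^2\big),
\end{equation}
insert \eqref{E2.8}, \eqref{E3.4}, and \eqref{E2.6} with $n=2$, and collect the quadratic terms.

For $h\in C_{\bar u}$, the point $\bar u+rh$ is admissible for small $r>0$. Taylor expansion gives the necessary condition, and it shows that quadratic growth implies positivity. If quadratic growth fails, there are admissible $u_j\to\bar u$ with $J(u_j)<J(\bar u)+|u_j-\bar u|^2/j$. A subsequence of $(u_j-\bar u)/|u_j-\bar u|$ converges to a tangent unit vector $h$. Taylor expansion and \eqref{E2.9} yield $J'(\bar u)h=0$ and $J''(\bar u)h^2\le0$, so positivity fails as well.
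\end{proof}

\section{The third derivative of the objective functional}\label{S4}

Throughout this section, we assume (H1)--(H3). In the two lemmas, we fix $0\le\gamma<\mu<1/2$ such that (B$_{2\gamma}$) holds. We begin with the correlation $\Phi_u:=\Phi_{\varphi_u,y_u}$ between the adjoint state and the state. This is the only term that can limit $J$ to the H\"older exponent $2\gamma$.

\begin{lemma}\label{L4.1}
The functions $\Phi_u$ are bounded in $C^3[0,b]$, and
\[
\Phi_u'''(\sigma)=-\tfrac14\,\omega(\sigma)+\rho_1(\sigma)+\rho_2(\sigma),\qquad\rho_2(\sigma)=-\int_\R(g,\tau_\sigma p)\,dt .
\]
Here $\|\rho_1\|_{C^{0,\gamma+\mu}[0,b]}\le C$ and $\|g\|_{N^\gamma(\R)}\le C_0\|y_u-y_Q\|_{H^1(0,T;H)}$, with $C_0$ independent of $y_Q$. If $R$ is affine in $y$, one can take $g=0$.
\end{lemma}

\begin{proof}
First, we decompose the adjoint state. We have $\varphi=K^*\one(y-y_Q+M_u^*\varphi-c\varphi)$ for all $t\ge0$. Lemma \ref{L2.2}, Lemma \ref{L3.1}(ii), and (N1) give
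\[
\|\varphi\|_{L^\infty(Q)}+\|\varphi\|_{N^{3/2}(0,\infty)}\le C\|y-y_Q\|_{H^1(0,T;H)} .
\]
By Lemma \ref{L3.1}(iii), $c\varphi$ obeys the same bound in $N^{1+\gamma}(0,T)$. These constants do not depend on $y_Q$. On $[0,T]$, we compute
\[
K^*\one(e^{-tA}a)=\tfrac12A^{-1}\big(e^{-tA}-e^{-(2T-t)A}\big)a .
\]
Accordingly, we write $\varphi=\varphi_0+\varphi_1+\varphi_2$ with
\begin{gather*}
\varphi_0=\tfrac12A^{-1}e^{-tA}a,\qquad\varphi_2=-K^*\one(c\varphi),\\
\varphi_1=K^*\one\big(y-e^{-tA}a-y_Q+M_u^*\varphi\big)-\tfrac12A^{-1}e^{-(2T-t)A}a .
\end{gather*}
Notice that $\ddot\varphi_0=-p/2$ for $t>0$. Fix $b<T_1<T_2<T$. By Lemma \ref{L3.3}, (H3), and Lemma \ref{L3.1}(iv), we have $\varphi_1\in N^{5/2}(0,T_2)$ and $\varphi_2\in N^{2+\gamma}(0,T_2)$. If $R$ is affine, then $c$ is a given function with bounded time derivatives up to order three, and so $c\varphi\in N^{3/2}(0,T)$. In this case we include $\varphi_2$ in $\varphi_1$.

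Next, we separate the two ends of the time interval. Let $\zeta\in C^\infty(\R)$ equal one for $t\le T_1$ and zero for $t\ge T_2$. By \eqref{E2.5},
\[
\Phi_u''(\sigma)=-(\varphi(0),\dot y_0(-\sigma))-\la\zeta\dot\varphi,\tau_\sigma\dot y\ra-\la(1-\zeta)\dot\varphi,\tau_\sigma\dot y\ra .
\]
The second term can be differentiated by \eqref{E2.4}, since $\zeta\dot\varphi\in H^1(0,T;H)$ vanishes at $T$. The third term involves $y$ only on $(T_1-b,T)$, where $y\in N^{2+\gamma}$. Hence $\Phi_u\in C^3[0,b]$ and
\begin{equation}\label{E4.1}
\begin{aligned}
\Phi_u'''(\sigma)={}&(\varphi(0),\ddot y_0(-\sigma))-(\dot\varphi(0),\dot y_0(-\sigma))\\
&+\la(1-\zeta)\dot\varphi,\tau_\sigma\ddot y\ra-\la\partial_t(\zeta\dot\varphi),\tau_\sigma\dot y\ra .
\end{aligned}
\end{equation}
The first two terms are Lipschitz by (H3). By (N2), $\one((1-\zeta)\dot\varphi)$ belongs to $N^\mu(\R)$, and the zero extension of $\ddot y$ from $(T_1-b,T)$ belongs to $N^\gamma(\R)$. So the third term is in $C^{0,\gamma+\mu}[0,b]$ by Lemma \ref{L3.1}(i).

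For the last term, we use the decomposition of $\varphi$ to write
\[
\one\,\partial_t(\zeta\dot\varphi)=-\tfrac12p+g_1+g .
\]
Here $g_1$ and $g$ vanish for $t<0$, while for $t>0$
\[
g_1=\partial_t\big((\zeta-1)\dot\varphi_0+\zeta\dot\varphi_1\big),\qquad g=\partial_t(\zeta\dot\varphi_2).
\]
The function $(\zeta-1)\dot\varphi_0$ is smooth, vanishes near $t=0$, and decays exponentially with its derivatives. Thus (N2) gives $g_1\in N^\mu(\R)$, and $g\in N^\gamma(\R)$ with the asserted bound. Since $\dot y=p+\xi$, the last term of \eqref{E4.1}, including its sign, equals
\[
\frac12\int_\R(p,\tau_\sigma p)\,dt+\rho_2(\sigma)+\int_\R(\tfrac12p-g,\tau_\sigma\xi)\,dt-\int_\R(g_1,\tau_\sigma\dot y)\,dt .
\]
The last two integrals belong to $C^{0,\gamma+\mu}$ by Lemma \ref{L3.1}(i). Finally,
\[
\frac12\int_\R(p,\tau_\sigma p)\,dt=\frac14\sum_n\lambda_na_n^2e^{-\lambda_n\sigma}=\frac14\big(\|a\|_V^2-\omega(\sigma)\big).\qedhere
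\]
\end{proof}

All other contributions to $J$ are smoother.

\begin{lemma}\label{L4.2}
For every $u\in U$, there is a polynomial $P_u$ of degree at most three such that, for all $v=u+h\in U$,
\begin{align*}
J(v)={}&P_u(v)+\frac12\sum_i\kappa_i\int_{s_i}^{s_i+\delta_i}(s_i+\delta_i-\sigma)^2\big(\Phi_u'''(\sigma)-\Phi_u'''(s_i)\big)\,d\sigma\\
&+O\big(|h|^{3+\gamma+\mu}\big).
\end{align*}
\end{lemma}

\begin{proof}
We write $\equiv$ for equality up to a polynomial in $h$ of degree at most three and an error $O(|h|^{3+\gamma+\mu})$. Recall that $z$ is linear in $h$. By \eqref{E3.5} and \eqref{E2.8},
\[
J(v)\equiv D(\varphi,y)+S,\qquad S=D(\varphi,z)+D(\varphi,\hat z)+\tfrac12\|Z\|^2-\la\varphi,\Rem\ra .
\]
In view of \eqref{E2.6} with $n=3$, it suffices to show $S\equiv0$. We use the bounds of Lemma \ref{L3.4} throughout.

By \eqref{E2.4} and \eqref{E2.5},
\[
\Phi_{\varphi,z}''(\sigma)=-\int_\R(\one\dot\varphi,\tau_\sigma\one\dot z)\,dt,\qquad\Phi_{\varphi,\hat z}'(\sigma)=\int_\R(\one\dot\varphi,\tau_\sigma\one\hat z)\,dt .
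\]
Hence (N2) and Lemma \ref{L3.1}(i) give $\|\Phi_{\varphi,z}\|_{C^{2,\gamma+\mu}}\le C|h|$ and $\|\Phi_{\varphi,\hat z}\|_{C^{1,\gamma+\mu}}\le C|h|^2$. From \eqref{E2.6}, we infer $D(\varphi,z)\equiv0$ and
\[
D(\varphi,\hat z)\equiv D_1(\varphi,\hat z)=\la f_h,\hat z\ra,\qquad f_h=\sum_i\big(\eta_i\tau_{-s_i}\varphi+\kappa_i\delta_i\tau_{-s_i}\dot\varphi\big).
\]
Furthermore, $\Rem=\frac12R_{yy}Z^2+\frac16\partial_y^3R(\cdot,\cdot,y)Z^3+O(Z^4)$ pointwise. The functions
\[
Z^4,\qquad Z^2-z^2-2z\hat z=\hat z^2,\qquad Z^3-z^3=\hat z\,(Z^2+Zz+z^2)
\]
are $O(|h|^4)$ in $L^1(Q)$, and $\varphi$ is bounded. Therefore $\frac12\|Z\|^2-\la\varphi,\Rem\ra\equiv\la z-\varphi R_{yy}z,\hat z\ra$. Altogether, $S\equiv\la L^*\psi,\hat z\ra$, where $\psi$ solves
\[
L^*\psi=f_h+z-\varphi R_{yy}z .
\]

The function $\psi$ is linear in $h$. We have $\varphi\in N^{3/2}(0,\infty)$ and $\varphi R_{yy}\in H^1(0,T;H)\cap L^\infty(Q)$. Using Lemma \ref{L3.1}(ii), we see that the right-hand side is $O(|h|)$ in $N^\mu(0,T)$. As for $z$, it follows from Lemma \ref{L2.2} and \eqref{E2.3} that
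\[
\|\psi\|_W+\|\psi\|_{N^{1+\mu}(0,T)}\le C|h| .
\]
By \eqref{E2.8} and Theorem \ref{T2.3},
\[
\la L^*\psi,\hat z\ra=\big[D(\psi,y)-D_1(\psi,y)\big]+\big[D(\psi,Z)-\la\psi,\Rem\ra\big].
\]
By \eqref{E3.4}, the second bracket is a cubic polynomial in $h$ up to $O(|h|^4)$. By \eqref{E2.5}, (H3), (N2), and Lemma \ref{L3.1}(i), we have $\|\Phi_{\psi,y}\|_{C^{2,\gamma+\mu}}\le C|h|$. So the first bracket equals the cubic polynomial $D_2(\psi,y)$ up to $O(|h|^{3+\gamma+\mu})$. This proves $S\equiv0$.
\end{proof}

We arrive at the main result.

\begin{theorem}\label{T4.3}
Under assumptions {\rm(H1)--(H3)}, we have $J\in C^3(U)$. If the initial state satisfies {\rm(B$_\alpha$)} with $0<\alpha<1$, then $J\in C^{3,\alpha}(U)$.
\end{theorem}

\begin{proof}
Let $r=|\sigma-\sigma'|$. Take first $\gamma=0$ and $\mu=1/4$. Lemma \ref{L4.1} and \eqref{E3.2} give
\[
|\Phi_u'''(\sigma)-\Phi_u'''(\sigma')|\le C\big(\omega(r)+r^{1/4}+\omega(r)^{1/2}\big),
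\]
and the right-hand side tends to zero with $r$. Lemmas \ref{L4.2} and \ref{L3.2} imply $J\in C^3(U)$. Under (B$_\alpha$), take $\gamma=\alpha/2$ and any $\mu\in(\gamma,1/2)$. Now $\rho_2$ is bounded in $C^{0,\alpha}$ by Lemma \ref{L3.1}(i). Hence $|\Phi_u'''(\sigma)-\Phi_u'''(\sigma')|\le Cr^\alpha$, and the same two lemmas yield $J\in C^{3,\alpha}(U)$.
\end{proof}

The explicit term $-\omega/4$ in Lemma \ref{L4.1} also provides a converse.

\begin{theorem}\label{T4.4}
Assume {\rm(H1)--(H3)}, and let $u\in U$ satisfy $s_i=0$ and $\kappa_i\neq0$ for some $i$.
\begin{itemize}
\item[(i)] Let $R$ be affine in $y$ and $0<\beta<1$. Then $J$ is of class $C^{3,\beta}$ near $u$ if and only if {\rm(B$_\beta$)} holds.
\item[(ii)] Let $R$ be arbitrary, and suppose that $C^{-1}r^\alpha\le\omega(r)\le Cr^\alpha$ for small $r$, where $0<\alpha<1$. There is an $\varepsilon>0$, independent of $y_Q$, with the following property: if $\|y_u-y_Q\|_{H^1(0,T;H)}\le\varepsilon$, then $J$ is not of class $C^{3,\beta}$ near $u$ for any $\beta\in(\alpha,1]$.
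\end{itemize}
\end{theorem}

\begin{proof}
Let $J$ be of class $C^{3,\beta}$ near $u$, and let $\gamma,\mu$ be as in the lemmas. Let $v$ be obtained from $u$ by increasing $s_i$ to a small $r>0$. Since $P_u$ is the Taylor polynomial of $J$, we have $J(v)-P_u(v)=O(r^{3+\beta})$. Lemmas \ref{L4.1} and \ref{L4.2} then give
\[
\int_0^r(r-\sigma)^2\big(\tfrac14\omega(\sigma)-\rho_2(\sigma)+\rho_2(0)\big)\,d\sigma=O\big(r^{3+\beta}+r^{3+\gamma+\mu}\big).
\]
By monotonicity, $\int_0^r(r-\sigma)^2\omega(\sigma)\,d\sigma\ge r^3\omega(r/2)/24$. Therefore
\begin{equation}\label{E4.2}
\omega(r/2)\le C\big(r^\beta+r^{\gamma+\mu}\big)+C_1\|g\|_{N^\gamma(\R)}\,r^{2\gamma},
\end{equation}
where $C_1$ depends only on $\gamma$ and $\|p\|_{N^\gamma(\R)}$.

(i) Here $g=0$. Fix $\mu$ with $\beta<2\mu<1$, and put $\alpha_0=0$ and $\alpha_{j+1}=\min\{\beta,\alpha_j/2+\mu\}$. By \eqref{E4.2} with $\gamma=\alpha_j/2$, condition (B$_{\alpha_j}$) implies (B$_{\alpha_{j+1}}$). The sequence reaches $\beta$ after finitely many steps. The opposite implication is Theorem \ref{T4.3}.

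(ii) Take $\gamma=\alpha/2$ and suppose $\beta>\alpha$. Dividing \eqref{E4.2} by $r^\alpha$, we obtain
\[
0<\liminf_{r\to0}r^{-\alpha}\omega(r/2)\le C_0C_1\|y_u-y_Q\|_{H^1(0,T;H)} .
\]
This is impossible if the last norm is small enough.
\end{proof}

Since $C^\infty(\bar Q)$ is dense in $H^1(0,T;H)$, smooth targets as in (ii) exist for every reaction term that satisfies our assumptions.

\begin{remark}
A vanishing delay is essential in Theorem \ref{T4.4}. Let $0<\varepsilon<b$. For $\sigma\ge\varepsilon$, the function $\omega$ is smooth, and $\rho_2(\sigma)$ involves $g$ only on $(\varepsilon,T_2)$. Since $y\in N^2(\varepsilon,T)$, Lemma \ref{L3.1}(iii) and (iv), applied on $(\varepsilon,T)$, give $g\in N^\mu(\varepsilon,T_2)$. Hence $\Phi_u'''$ is bounded in $C^{0,\gamma+\mu}[\varepsilon,b]$. Under (B$_\alpha$), $0\le\alpha<1$, the functional is thus of class $C^{3,\beta}$ on $[\varepsilon,b]^m\times[-k,k]^m$ for every $0<\beta<(1+\alpha)/2$. We do not claim that this range is optimal.
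\end{remark}

\section{Examples}\label{S5}

We now work out what the theorems say about smooth data.

\begin{example}\label{Ex1}
Assume (H1)--(H3) and $a\in H^2(\Omega)$. If $\partial_na=0$ on $\Gamma$, then $a\in D(A)$ and (B$_1$) holds. Hence $G\in C^{2,1/2}$, and $J\in C^{3,\alpha}$ for all $\alpha<1$.

If $\partial_na\neq0$ in $L^2(\Gamma)$, we claim that
\begin{equation}\label{E5.1}
C^{-1}\sqrt r\le\omega(r)\le C\sqrt r\qquad\text{for small }r>0 .
\end{equation}
By Green's formula, $(a,w)_V=(a-\Delta a,w)+\int_\Gamma\partial_na\,w$ for $w\in V$. The trace inequality $\|w\|^2_{L^2(\Gamma)}\le C|w|\,\|w\|_V$ \cite[Theorem 1.5.1.10]{Gr} yields $(a,w)_V^2\le C|w|\,\|w\|_V$. For $w=(I-e^{-rA})a$, we have $(a,w)_V=\omega(r)$, $\|w\|_V^2\le\omega(r)$, and $|w|^2\le r\omega(r)$. This proves the upper bound.

For the lower bound, choose a Lipschitz function $w$ with $\int_\Gamma\partial_na\,w=1$, and put $w_r=(1-\operatorname{dist}(\cdot,\Gamma)/\sqrt r)_+\,w$. Its support has measure $O(\sqrt r)$. Hence $|w_r|^2\le C\sqrt r$, $\|w_r\|_V^2\le C/\sqrt r$, and $(a,w_r)_V\to1$ as $r\to0$. The Cauchy--Schwarz inequality and $(1-e^{-x})^{-1}\le1+1/x$ give
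\[
(a,w_r)_V^2\le\omega(r)\big(\|w_r\|_V^2+r^{-1}|w_r|^2\big)\le C\,\omega(r)/\sqrt r ,
\]
which completes the proof of \eqref{E5.1}.

We conclude that
\[
G\in C^{2,1/4}(U;L^2(Q)),\qquad J\in C^{3,1/2}(U).
\]
By Theorem \ref{T3.5}, the exponent $1/4$ cannot be increased near any point of $U$. By Theorem \ref{T4.4}, the exponent $1/2$ cannot be increased near a control with $s_i=0$ and $\kappa_i\neq0$, if $R$ is affine or the tracking error there is small in $H^1(0,T;H)$. This remains so when $\Omega$ and all data are of class $C^\infty$.
\end{example}

\begin{example}\label{Ex2}
The parabolic test problems of \cite[Section 4]{CMT} use $\Omega=(-20,20)$, a cubic reaction term, a smooth target, and a traveling wave as history, with $a(x)=\frac12(1-\tanh(x/2))$. The derivative of $a$ at $x=\pm20$ is very small, but not zero. For every bound $b<T$, the mapping $G$ therefore has the exact class $C^{2,1/4}$, and the functional of (P) is of class $C^{3,1/2}$. Theorem \ref{T3.6} applies at every stationary point, including those with $s_1=0$.
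\end{example}

\begin{example}\label{Ex3}
Spatial regularity cannot produce a fourth derivative. Let $m=1$, $R=0$, $y_0=1$, $y_Q=0$, and $b>T/2$, and fix $\kappa=1$. The state solves $\dot y(t)=y(t-s)$, an equation that also serves as Example 5.1 in \cite{KT}. For $T/3<s\le b$ and $0\le t\le T$,
\[
y(t)=y_1(t)+\tfrac16(t-2s)_+^3,\qquad y_1(t)=1+t+\tfrac12(t-s)_+^2 .
\]
As observed in \cite{KT}, $\partial_s^2y$ has a unit jump at $t=s$. Hence $G$ is not of class $C^{2,\theta}$ for any $\theta>1/2$. The integral $\int_0^Ty_1^2\,dt$ is a polynomial in $s$. Near $s=T/2$, it follows that
\[
J(s,1)=\text{polynomial}+\frac{|\Omega|}{24}\Big(1+T+\frac{T^2}8\Big)(T-2s)_+^4+O\big(|T-2s|^5\big).
\]
So $J$ has no fourth derivative at $s=T/2$, and three is the largest integer order possible in Theorem \ref{T4.3}. Our proof leaves open whether (B$_1$) implies the endpoint regularity $J\in C^{3,1}(U)$.
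\end{example}

\end{document}
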